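# Fitting Non-differentiable Manifolds under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold fitting is motivated by images of objects in changing poses. Its theory assumes a smooth manifold, but images with sharp edges form manifolds that are nowhere differentiable. We show that this roughness makes Gaussian noise easier to remove. At a fixed noise level, smooth manifolds cannot be estimated from $N$ samples faster than $1/\log N$. The manifolds studied here can be estimated at a polynomial rate, however large the noise. We replace the reach by a condition of linear independence between near and far points. For a manifold of Hausdorff dimension $q$ that satisfies it, observed in $\mathbb R^D$ with noise level $\sigma$, Hausdorff error $r$ takes
$$N\asymp \frac{\sigma^2D}{r^{q+2}}\Big(1+\frac{\sigma^2(\sigma\wedge1)^q}{r^{q+2}}\Big)$$
samples, provided that the sensor resolves the scale $r$ and $D$ exceeds an explicit threshold. The lower bound holds near every such manifold. We verify the condition for rotating images and for a translating disc. We also prove a polynomial rate for piecewise smooth images with any number of pose parameters.

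## 1 Introduction

Many high-dimensional data sets are governed by a few parameters, so that the clean data lie on a low-dimensional manifold. Manifold fitting asks for this manifold as a subset of the ambient space, where it can be used to denoise samples or to generate new ones. The standard examples are images. Yao and Xia [27] introduce the problem with photographs of objects on a turntable, and they test their method on pictures of a turning head.

In the usual model one observes $x_i=y_i+\xi_i$ for $i\le N$, where $y_i$ lies on the latent manifold $\mathcal M$ and $\xi_i\sim N(0,\sigma^2I_D)$. The theory of this model has two shortcomings.

First, more data hardly help. For fixed $\sigma$, the minimax Hausdorff error over smooth manifolds is at least $c/\log N$ [10].

Second, the theory does not cover images with sharp edges. Moving an edge by $h$ changes an image by about $\sqrt h$ in $L^2$. The resulting manifold has no tangent spaces, and its reach is zero [5, 24].

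We show that the second difficulty removes the first. For manifolds generated by moving edges, Gaussian deconvolution is only polynomially ill-posed.

### 1.1 Related work

For smooth manifolds and small noise, Fefferman et al. [6] and Yao and Xia [27] obtain errors of order $\sigma$. This was improved to order $\sigma^2$, up to a logarithm, in [7, 26, 17]. Qiao and Yao [22] prove minimax optimality when $\sigma$ tends to zero at a critical speed. None of these bounds tends to zero for fixed $\sigma$.

For fixed $\sigma$, Genovese et al. [10] prove the logarithmic lower bound quoted above. They allow non-compact manifolds of positive reach and truncate the loss to a compact set. Fefferman et al. [8] reconstruct smooth exposed manifolds under large noise.

Some results do not need smoothness. Capitao-Miniconi, Gassiat and Lehéricy [4] estimate general supports at logarithmic rates. Fefferman et al. [9] denoise individual samples under a lower bound on the mass of balls. Whiteley, Gray and Rubin-Delanchy [25, Section 5.6] suggest that faster rates may be possible in a high-dimensional regime where the noise left after principal component analysis vanishes. In our setting it does not vanish.

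Two other lines of work are close to ours. Low-order moments recover a finite Gaussian mixture with linearly independent means [12], and injectivity conditions identify continuous latent variable models [13]. Polynomial rates are also known when the data are shifts of one template under a known group [2, 20]. Here the mixture is continuous, and no group action or parametrization is known to the estimator.

We borrow several tools:

- the splitting of a Gaussian observation into two independent ones [16];
- multiscale local principal components [19];
- the passage from mean-square to uniform error through the mass of balls [7, 9];
- Lasserre's test of nonnegativity on a support, which integrates against squares [15].

The proof of Theorem 8 is inspired by Bony's paraproduct [3] and by Johnson's study of almost multiplicative functionals [14].

### 1.2 Motivation

Consider one moving edge, $y_\theta=\mathbf 1_{[0,\theta]}\in L^2[0,1]$, for which $\|y_\theta-y_{\theta'}\|=|\theta-\theta'|^{1/2}$. The linear function
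$$\psi(y)=\frac1h\int_{\theta_0-h}^{\theta_0}y-\frac1h\int_{\theta_0}^{\theta_0+h}y$$
equals $1$ at $y_{\theta_0}$. It vanishes on the curve outside the ball of radius $r=\sqrt h$ around that point, and its gradient has norm $\sqrt2/r$.

Thus $\psi^2$ is a local weight on $\mathcal M$, like the weights of [27]. It is also a quadratic polynomial, so Gaussian noise can be removed from its averages exactly, at a cost in variance that is polynomial in $1/r$. This works even when $r$ is far smaller than $\sigma$. On a line segment or a circle no such weight exists.

The optimal rate needs a second idea. We must first reduce the dimension, and at the optimal sample size the reduction is only just accurate enough. It can move a constant fraction of the weight $\psi^2$ to distant parts of $\mathcal M$, which ruins a weighted mean. We therefore average only quadratic functions that are bounded on all of $\mathcal M$. Our main geometric result, Theorem 8, says that these functions suffice to cut out $\mathcal M$.

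### 1.3 Main contribution

- We introduce *crinkled* manifolds and construct an estimator for them. It needs no initial guess and no upper bound on $\sigma$ (Theorem 2).
- In high ambient dimension, its sample size is optimal up to constants in $D$, $\sigma$ and $r$ together. The lower bound holds around every crinkled manifold (Theorem 3).
- Rotating images and a translating disc are crinkled. For fixed $\sigma$ and $CD\le N\le cD^2$, their rates are $(D/N)^{1/8}$ and $(D/N)^{1/12}$ (Corollary 13).
- Piecewise smooth images whose outline determines the pose can be fitted at a polynomial rate under white noise of any level, whatever the number of pose parameters (Theorem 5).

### 1.4 Organization

Section 2 defines the estimator and states the theorems. Section 3 studies the function $f$ whose sublevel set is the output. Section 4 proves the theorems, Section 5 treats the examples, and Section 6 lists what remains open. Three probabilistic lemmas are proved in Appendix A.

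## 2 Proposed method

### 2.1 Setting and notations

Let $\mathcal H$ be a separable real Hilbert space, such as $L^2$ of the image plane. Let $\mu$ be a probability measure with compact support $\mathcal M\subset B(0,1)$. A sensor applies the orthogonal projection $\Pi$ onto a known $D$-dimensional subspace, which we identify with $\mathbb R^D$. We observe
$$x_i=\Pi y_i+\xi_i,\qquad y_i\sim\mu,\quad \xi_i\sim N(0,\sigma^2I_D),\quad i\le N, \tag{2.1}$$
where all the $y_i$ and $\xi_i$ are independent and $\sigma>0$ is known.

Balls are closed. We write $d_H$ for the Hausdorff distance, $\|\cdot\|_*$ for the nuclear norm and $\Delta$ for the Laplacian. Affine functions are continuous, and a *quadratic* is a finite sum of products of two affine functions.

**Definition 1.** Let $q>0$ and $\Lambda\ge2$. The measure $\mu$ is *$(q,\Lambda)$-crinkled* if the following hold for every $y\in\mathcal M$.

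**(A1)** For $0<\rho\le1$, we have $\Lambda^{-1}\rho^q\le\mu(B(y,\rho))\le\Lambda\rho^q$.

**(A2)** For every $\rho>0$ and every affine function $a$, there is an affine function $a^{y,\rho}$ that equals $a$ on $\mathcal M\cap B(y,\rho)$, vanishes on $\mathcal M\setminus B(y,\Lambda\rho)$, and satisfies
$$\|\nabla a^{y,\rho}\|\le\Lambda\big(\|\nabla a\|+|a(y)|/\rho\big).$$

By (A1), $\mathcal M$ has Hausdorff dimension $q$. In our examples $q$ is twice the topological dimension. Condition (A2) says that the near and the far points span affine spaces that are uniformly independent. The name comes from Halmos's crinkled arc [11], and the condition is a relative of local nondeterminism [1].

We write $\chi^{y,\rho}$ for the function obtained from $a=1$, and call it a *cutoff*. It satisfies $\|\nabla\chi^{y,\rho}\|\le\Lambda/\rho$, and $|\chi^{y,\rho}|\le1+\Lambda^2$ on $\mathcal M$. Similarly, if $a(y)=0$ and $\|\nabla a\|\le1$, then
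$$\|\nabla a^{y,\rho}\|\le\Lambda,\qquad |a^{y,\rho}|\le\Lambda^2\rho\ \text{ on }\mathcal M. \tag{2.2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and $\Lambda$. Applying (A1) to a maximal separated set gives the *covering bound*: for $0<\rho\le R$, a subset of $\mathcal M$ that lies in a ball of radius $R$ is covered by $C(R/\rho)^q$ balls of radius $\rho$ centered in that subset.

A finite sensor misses the finest scales. We define its *resolution* $r_\Pi$ by
$$r_\Pi^{q+2}=\sup_{\|u\|=1}\int\langle u,y-\Pi y\rangle^2\,d\mu(y).$$

### 2.2 Construction of the approximated manifold

Fix a target error $r\le1/2$ and put $t=C\log(1/r)$. The construction uses constants $L,\beta,\kappa_0,C_1,\eta,\kappa$, which the proofs choose in this order from $q$ and $\Lambda$. Each step uses fresh batches of samples.

**Neighborhoods.** Draw independent $\xi_i'\sim N(0,\sigma^2I_D)$ and put $x_i^\pm=x_i\pm\xi_i'$. Given $y_i$, the two vectors are independent with law $N(\Pi y_i,2\sigma^2I_D)$. We use $x_i^-$ to choose neighbors and $x_i^+$ to form averages.

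For $s\le1$, an *$s$-net* is a finite set $Z\subset\mathbb R^D$ with $d_H(Z,\mathcal M)\le s$ that has at most $\Lambda^2(27u)^q$ points in every ball of radius $us$, for $u\ge1$. Thus $|Z|\le Cs^{-q}$, and $\{0\}$ is a $1$-net. For $z\in Z$ and a batch of samples, let
$$I_z=\Big\{i:\ \|x_i^--z\|^2\le\min_{z'\in Z}\|x_i^--z'\|^2+Ls^2\Big\}.$$
For a polynomial $G$, the average corrected for noise is
$$\widehat E_zG=\frac1{|I_z|}\sum_{i\in I_z}(e^{-\sigma^2\Delta}G)(x_i^+).$$
The exponential series has finitely many nonzero terms.

**Local subspaces.** Given $\epsilon\le s$, put $\lambda=\epsilon^{q+2}/s^q$. Let $S_z$ be the affine space through $z$ spanned by the eigenvectors of
$$\widehat\Sigma_z=\widehat E_z\big[(x-z)(x-z)^T\big]$$
whose eigenvalues exceed $\lambda$. Let $P_z$ be the orthogonal projection of $\mathcal H$ onto $S_z$.

**Coarse steps.** Start with $s=1$ and $Z=\{0\}$. While $s>r$ and $s\ge C_1\sigma$, take two batches of size $\lceil Cs^{-q}(t+\sigma^2D/s^2)\rceil$ and do the following.

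1. Compute the spaces $S_z$ from the first batch, with $\epsilon=\kappa_0s$.
2. For each $z$, form the points $P_zx_i^+$, $i\in I_z$, from the second batch. Keep those that have at least $\beta|I_z|$ of these points within distance $s/25$.
3. Replace $Z$ by a maximal $s/4$-separated subset of all the kept points, and replace $s$ by $s/2$.

If the loop ends with $s\le r$, output $\mathcal M_{\rm out}=Z$.

**Final step.** Otherwise $r<s<C_1\sigma$. Compute the spaces $S_z$ from a batch of size $\lfloor N/4\rfloor$, with $\epsilon=\kappa r$. Let $S$ be the linear span of their union, and let $P$ be the orthogonal projection onto $S$. We extend functions on $S$ and on $S_z$ to $\mathcal H$ by composing with $P$ and $P_z$, respectively.

Recompute $\widehat E_z$ from another batch of the same size. For an affine function $\psi$, put
$$|\psi|_z^2=\|\nabla\psi\|^2+\psi(z)^2/\sigma^2,\qquad Q_z(\psi)=\widehat E_z\psi^2+\lambda|\psi|_z^2.$$
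A pair $(F,G)$ of quadratics on $S$ is *feasible* if it meets two groups of constraints. The first bounds its size:
$$\|\nabla^2F\|_*\le r^{-2},\quad \Delta G\le2r^{-2},\quad r^2\|\nabla F\|^2\le G\text{ on }S,\quad \max(|F|,G)\le4s^2/r^2\text{ on }Z. \tag{2.3}$$
The second requires, for every $z\in Z$ and every affine $\psi$ on $S_z$, that
$$-2Q_z(\psi)\le\widehat E_z[F\psi^2]\le\tfrac\eta4Q_z(\psi),\qquad \widehat E_z[G\psi^2]\le4Q_z(\psi). \tag{2.4}$$
Finally, we define
$$f(x)=\sup\{F(x):(F,G)\text{ feasible}\},\qquad \mathcal M_{\rm out}=\{x\in S:f(x)\le\eta/2\}. \tag{2.5}$$

The constraints (2.4) are linear matrix inequalities, and the third constraint in (2.3) becomes one by taking a Schur complement. Hence $f(x)$ is the value of a semidefinite program of polynomial size.

### 2.3 Convergence and optimality of the approximated manifold

Put
$$K(r)=\frac{\sigma^2}{r^{q+2}}\Big(1+\frac{\sigma^2(\sigma\wedge1)^q}{r^{q+2}}\Big),\qquad D_0(r)=\Big(\frac{\sigma^4}{r^{q+4}}+\frac{r^2}{\sigma^2}\Big)\log\frac1r.$$

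**Theorem 2.** *Let $\mu$ be $(q,\Lambda)$-crinkled, let $\sigma>0$, and let $Cr_\Pi\le r\le1/2$. If*
$$N\ge CK(r)\big(D+D_0(r)\big),$$
*then $d_H(\mathcal M_{\rm out},\mathcal M)\le r$ with probability at least $1-r$. When $r\ge C_1\sigma$, condition (A1) alone suffices.*

**Theorem 3.** *Let $\mu$ be $(q,\Lambda)$-crinkled with support in $B(0,1/2)$. Let $r\le c$, $D\ge C$ and $N\le cK(r)D$. There are finitely many affine images $\mu_u$ of $\mu$, with supports $\mathcal M_u\subset B(0,1)$, such that every estimator $\widehat{\mathcal M}$ satisfies*
$$\max_u\ \mathbb P_{\mu_u}\big(d_H(\widehat{\mathcal M},\mathcal M_u)>r\big)\ge\tfrac12 .$$
*Each $\mu_u$ is $(q,2^{q+2}\Lambda)$-crinkled and has the same resolution as $\mu$.*

**Corollary 4.** *Let $r_*$ solve $K(r_*)D=N$. Suppose that $r_\Pi\le r_*\le c$ and $D\ge\max(C,D_0(r_*))$. Then the error $Cr_*$ is attained in the sense of Theorem 2, and the error $cr_*$ is impossible in the sense of Theorem 3. With $r_0=(\sigma^2D/N)^{1/(q+2)}$,*
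$$r_*\asymp r_0+\sqrt{\sigma r_0}\quad(\sigma\le1),\qquad r_*\asymp(\sigma^4D/N)^{1/(2q+4)}\quad(\sigma\ge1).$$

*Proof.* For $A\ge1$ we have $K(Ar)\le A^{-q-2}K(r)$ and $D_0(Ar)\le A^2D_0(r)$. Apply the two theorems at $Ar_*$ and $r_*/A$, with $A$ large. The formulas follow by equating each term of $K(r)D$ to $N$. ∎

The error $r_0$ is what cell averages would give if we were told which cell of a partition of $\mathcal M$ contains each $y_i$. Down to the noise level, this information is not needed. Below the noise level, and for $\sigma\le1$, the optimal error is the geometric mean of $r_0$ and $\sigma$.

The last theorem does not use (A2). Let $\Theta$ be a closed Riemannian $d$-manifold of poses, sampled with a density bounded below. Consider images in the unit ball of $L^2([0,1]^2)$ of the form
$$g(\theta)(p)=u(p,\theta)+v(p,\theta)\mathbf 1\{\Phi(p,\theta)\le0\},$$
where $u$, $v$ and $\Phi$ are $C^\infty$. We make two assumptions on the outlines $\Gamma_\theta=\{p:\Phi(p,\theta)=0\}$.

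**(E1)** Each $\Gamma_\theta$ lies in the open square, and on it $v\ne0$ and $\nabla_p\Phi\ne0$.

**(E2)** For each $\theta$, the vectors $\nabla_\theta\Phi(p,\theta)$, $p\in\Gamma_\theta$, span $T_\theta\Theta$. Also $\Gamma_\theta\not\subset\Gamma_{\theta'}$ whenever $\theta\ne\theta'$.

**Theorem 5.** *Assume (E1) and (E2), and let $\mathcal M=g(\Theta)$. Suppose that the images are observed in white noise of level $\sigma$, so that (2.1) is available for every $\Pi$. There is $\gamma>0$, independent of $\sigma$, such that the estimator (4.3) satisfies*
$$d_H(\mathcal M_{\rm out},\mathcal M)\le2N^{-\gamma}$$
*with probability at least $1-N^{-1/6}$, for all large $N$. The estimator uses only $\sigma$, $d$ and the integer $k$ in (4.2).*

## 3 Bounds on the function $f$

Throughout this section $Z$ is a fixed $s$-net, and either $\sigma\le s$ or $(s,Z)=(1,\{0\})$.

### 3.1 Properties of the neighborhoods and of $S_z$

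Let $w_z(y)=\mathbb P(i\in I_z\mid y_i=y)$ and $p_z=\int w_z\,d\mu$. Let $\nu_z=w_z\mu/p_z$, and write $E_z$ for integration against $\nu_z$. Given $I_z$, the selected $y_i$ are independent with law $\nu_z$. The noise in $x_i^+$ is independent of them and still has law $N(0,2\sigma^2I_D)$. Hence $\widehat E_zG$ is an unbiased estimate of $E_z[G\circ\Pi]$.

**Lemma 6.** *If $L$ is large enough, then $cs^q\le p_z\le Cs^q$ and $E_z\exp(c\|y-z\|^2/s^2)\le C$. Moreover,*
$$\nu_z(B(y,\rho))\ge c(\rho/s)^q\qquad\text{for }y\in\mathcal M\cap B(z,s)\text{ and }\rho\le s. \tag{3.1}$$

**Lemma 7.** *Let $r_\Pi\le\epsilon\le s$, and suppose that*
$$|I_z|\ge C(s/\epsilon)^{2q+4}\Big\{t+\Big(\frac{\sigma^2}{s^2}+\frac{\sigma^4}{s^4}\Big)(D+t)\Big\}. \tag{3.2}$$
*Given $I_z$, the following hold with probability at least $1-Ce^{-t}$:*

1. $\dim S_z\le C(s/\epsilon)^q$;
2. $E_z\langle u,y-P_zy\rangle^2\le C\lambda$ *for every unit vector $u\in\mathcal H$;*
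3. $E_z\|y-P_zy\|^2\le C\epsilon^2$;
4. $\|y-P_zy\|\le C\epsilon$ *for every $y\in\mathcal M\cap B(z,s)$.*

Both lemmas use only (A1). They are proved in Appendix A.

### 3.2 Quadratics that separate a point from $\mathcal M$

**Theorem 8.** *There is $\eta\in(0,1]$, depending only on $q$ and $\Lambda$, with the following property. If $x\in\mathcal H$ and $\operatorname{dist}(x,\mathcal M)\ge r>0$, then some quadratic $F$ satisfies $F(x)\ge\eta$ and*
$$-1\le F\le0\ \text{ on }\mathcal M,\qquad\|\nabla F\|\le1/r\ \text{ on }\mathcal M,\qquad\|\nabla^2F\|_*\le1/r^2. \tag{3.3}$$

*Proof.* The conditions (3.3) become stronger as $r$ grows, so we may take $r=\operatorname{dist}(x,\mathcal M)$. We use only (A2) and the covering bound. Both are invariant under scaling, so we may take $r=1$. Let $y\in\mathcal M$ satisfy $\|x-y\|=1$.

Let $\eta_*\ge0$ be the supremum of $F(x)$ under (3.3). We must show that $\eta_*\ge c$. Call a quadratic $G$ *admissible* if $G\le0$ on $\mathcal M$ and if $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|_*$ are at most $C$ on $\mathcal M$. Such a $G$ satisfies $G(x)\le C\eta_*$.

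*Step 1: a linear coordinate of $x$ is close to its localization.* Let $a$ be affine, with $a(y)=0$ and $\|\nabla a\|=1$. Put $R_j=16\Lambda^{j+2}$, and choose $J\ge1$ with $\mathcal M\subset B(y,R_J)$. For $0\le j<J$, let
$$\phi_j=\chi^{y,R_j},\qquad a_j=a^{y,R_{j+1}},$$
and let $a_J=a$. Define
$$G=\sum_{j<J}\phi_j\,(a_{j+1}-a_j).$$
On $\mathcal M$, the cutoff $\phi_j$ vanishes outside $B(y,R_{j+1})$, while $a_{j+1}=a_j$ inside this ball. Hence $G=0$ on $\mathcal M$. By (2.2),
$$\|\nabla^2G\|_*\le\sum_j4\Lambda^2/R_j\le1/2.$$

We next bound the gradient at a point $y'\in\mathcal M$. It equals
$$\sum_j\phi_j(y')\nabla(a_{j+1}-a_j)+\sum_j(a_{j+1}-a_j)(y')\nabla\phi_j .$$
Let $l\ge0$ be the least index with $\|y'-y\|\le R_l$. Then $\phi_j(y')=1$ for $j\ge l$, and $\phi_j(y')=0$ for $j\le l-2$. So the first sum telescopes to $\nabla(a-a_l)$, apart from at most one term of norm at most $C$. A term of the second sum vanishes unless $R_{j+1}<\|y'-y\|\le R_{j+3}$. This leaves at most two terms, and by (2.2) each has norm at most $2\Lambda^5$.

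Thus $G$ and $-G$ are admissible, with a constant that does not depend on $J$. Also $G(y)=0$ and $\nabla G(y)=\nabla(a-a_0)$. Taylor's formula gives
$$|a(x)-a_0(x)|\le|G(x)|+\tfrac14\le C\eta_*+\tfrac14. \tag{3.4}$$

*Step 2: some small cutoff is not small at $x$.* Let $\phi=\chi^{y,2\Lambda}$, so that $\phi(x)\ge1/2$. Put $\rho=1/(4\Lambda^3)$. Cover $\mathcal M\cap B(y,2\Lambda^2)$ by at most $C$ balls $B(y_k,\rho)$ centered in that set, and let $\chi_k=\chi^{y_k,\rho}$.

At every point of $\mathcal M$ where $\phi\ne0$, some $\chi_k$ equals $1$. Hence
$$\phi^2-(1+\Lambda^2)^2\sum_k\chi_k^2$$
is admissible. Evaluating it at $x$ shows that either $\eta_*\ge c$, and we are done, or $|\chi_k(x)|\ge c$ for some $k$. Fix such a $k$.

*Step 3: the distance from $x$ to $y_k$.* Apply Step 1 with $\nabla a=(x-y_k)/\|x-y_k\|$. Let $b=(a-a(y_k))^{y_k,\Lambda\rho}$. By (2.2), $|b|\le1/4$ on $\mathcal M$. So $b-1/4$ is admissible, and
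$$b(x)\le\tfrac14+C\eta_*. \tag{3.5}$$

The ball $B(y_k,\Lambda\rho)$ lies in $B(y,R_1)$. Hence $a_0-a(y_k)=b$ at every point of $\mathcal M$ where $\chi_k\ne0$. The product $\chi_k\cdot(a_0-a(y_k)-b)$ therefore vanishes on $\mathcal M$. Both factors and their gradients are bounded by $C$ on $\mathcal M$, so the product and its negative are admissible. Dividing by $|\chi_k(x)|\ge c$ gives
$$|a_0(x)-a(y_k)-b(x)|\le C\eta_*. \tag{3.6}$$
Adding (3.4), (3.5) and (3.6), we obtain
$$1\le\|x-y_k\|=a(x)-a(y_k)\le\tfrac12+C\eta_*.$$
Hence $\eta_*\ge c$. ∎

### 3.3 Errors of the local moments

We now consider the final step, where $r<s<C_1\sigma$. The spaces $S_z$ and $S$ are fixed, and $n=|I_z|\ge3$ refers to the last batch.

**Lemma 9.** *Let $m=\dim S$ and $m_z=\dim S_z$, and put*
$$\delta_n=\sqrt{\frac{m+t}n}+\frac{(m+t)(m_z+t+\log n)}n .$$
*With probability at least $1-Ce^{-t}$,*
$$\big|(\widehat E_z-E_z)[R\psi^2]\big|\le C\delta_n\,\sigma^4r^{-2}\,|\psi|_z^2$$
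*for all affine $\psi$ on $S_z$, all $(F,G)$ that satisfy (2.3), and all $R\in\{1,F,G\}$.*

The proof is in Appendix A. The bound does not involve $D$, which is why the fourth moments add only the term $D_0$ to Theorem 2.

### 3.4 The function $f$ near and away from $\mathcal M$

**Theorem 10.** *Let $\kappa$ be small enough. Suppose that for every $z\in Z$ the conclusions of Lemma 7 hold with $\epsilon=\kappa r$, and that the errors in Lemma 9 satisfy*
$$\big|(\widehat E_z-E_z)[R\psi^2]\big|\le\tfrac\eta8\lambda|\psi|_z^2. \tag{3.7}$$
*Then:*

1. $f(x)\ge\eta$ *for every $x\in S$ with $\operatorname{dist}(x,\mathcal M)\ge r$;*
2. $f(Py)\le\eta/2$ *and $\|y-Py\|\le r$ for every $y\in\mathcal M$.*

*In particular, $d_H(\mathcal M_{\rm out},\mathcal M)\le r$.*

*Proof.* The constants in this proof do not depend on $\kappa$. Every $y\in\mathcal M$ is within $s$ of some $z\in Z$, and $S_z\subset S$. So Lemma 7 gives $\|y-Py\|\le C\kappa r\le r$. By (3.7) with $R=1$,
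$$E_z\psi^2+\tfrac12\lambda|\psi|_z^2\le Q_z(\psi)\le E_z\psi^2+2\lambda|\psi|_z^2. \tag{3.8}$$

*Part 1.* Let $F_0$ be given by Theorem 8 for the point $x$. Put $F=F_0\circ P$ and $G=r^2\|\nabla F\|^2$. Then $\|\nabla^2F\|_*\le r^{-2}$ and $\Delta G=2r^2\|\nabla^2F\|_{\rm HS}^2\le2r^{-2}$. Each $z$ is within $s$ of $\mathcal M$, and $s>r$. So (3.3) gives $|F(z)|\le3s^2/r^2$ and $G(z)\le4s^2/r^2$. Thus (2.3) holds.

By (3.3) and the bound on $\|y-Py\|$, for small $\kappa$ we have $-2\le F\le\eta/4$ and $G\le4$ on $\mathcal M$. Multiply these inequalities by $\psi^2$, integrate against $\nu_z$, and use (3.7) and (3.8). This gives (2.4). Hence $(F,G)$ is feasible, and $f(x)\ge F(x)=F_0(x)\ge\eta$.

*Part 2.* Let $(F,G)$ be feasible and let $y\in\mathcal M$. Choose $z\in Z$ within $s$ of $y$, and put
$$\rho=\frac{\eta r}{32\Lambda},\qquad U=B(y,\Lambda\rho),\qquad\chi=\chi^{y,\rho},\qquad\psi=\chi\circ P_z,\qquad\vartheta=(\epsilon/\rho)^{q+2}.$$
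The number $\vartheta$ depends only on $\kappa,q,\Lambda$, and it tends to zero with $\kappa$.

Since $\rho\le s\le C_1\sigma$, we have $|\psi|_z\le C/\rho$. Lemma 7 and (3.1) give
$$E_z(\psi-\chi)^2\le C\lambda/\rho^2=C\vartheta(\rho/s)^q,\qquad E_z\chi^2\ge c(\rho/s)^q.$$
For small $\kappa$ it follows that $E_z\psi^2\ge c(\rho/s)^q$ and $\lambda|\psi|_z^2\le C\vartheta E_z\psi^2$.

Let $\pi=\psi^2\nu_z/E_z\psi^2$, a probability measure on $\mathcal M$. Since $\chi=0$ on $\mathcal M\setminus U$, we have $\pi(U^c)\le C\vartheta$. By (2.4), (3.7) and (3.8),
$$-2-C\vartheta\le\int F\,d\pi\le\frac\eta4+C\vartheta,\qquad\int G\,d\pi\le4+C\vartheta. \tag{3.9}$$

Since $G\ge r^2\|\nabla F\|^2\ge0$, some point of $U$ has $r\|\nabla F\|\le3$. The bound on $\nabla^2F$ then gives $r\|\nabla F\|\le4$ throughout $U$. Hence $|F-F(y)|\le\eta/8$ on $U$. With $A=\max_{\mathcal M}|F|$, we obtain
$$\Big|F(y)-\int F\,d\pi\Big|\le\frac\eta8+C\vartheta A. \tag{3.10}$$

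This holds for every $y\in\mathcal M$. At a point where $|F|=A$, (3.9) and (3.10) give $A\le4+C\vartheta A$, so $A\le8$. For an arbitrary $y$ they now give
$$F(Py)=F(y)\le\tfrac38\eta+C\vartheta\le\eta/2.\qquad∎$$

## 4 Proofs of Theorem 2, Theorem 3 and Theorem 5

**Proof of Theorem 2.** We analyze each step conditionally on the earlier ones. By Lemma 6 and Chernoff's bound, a batch of size $N'\ge Cts^{-q}$ has $|I_z|\ge cN's^q$ with probability at least $1-e^{-t}$.

*Coarse steps.* Let $Z$ be an $s$-net with $s>r$ and $s\ge C_1\sigma$. We show that the step produces an $s/2$-net. Put $\rho=s/100$. By (3.1), we can choose $\beta$ such that $\nu_z(B(y,\rho))\ge4\beta$ for all $y\in\mathcal M\cap B(z,s)$.

The first batch satisfies (3.2) with $\epsilon=\kappa_0s$. For a selected sample of the second batch, Lemma 7 gives
$$\mathbb E\|P_zx_i^+-y_i\|^2=E_z\|y-P_zy\|^2+2\sigma^2\dim S_z\le Cs^2\big(\kappa_0^2+\kappa_0^{-q}C_1^{-2}\big).$$
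Call $i$ *bad* if $\|P_zx_i^+-y_i\|>\rho$. Choose $\kappa_0$ small, and then $C_1\ge2$ large, so that $i$ is bad with probability at most $\beta/2$.

Cover $\mathcal M\cap B(z,s)$ by at most $C$ balls of radius $\rho$ centered in it, and let $n=|I_z|$. By Hoeffding's inequality, with probability at least $1-Ce^{-t}$, fewer than $\beta n$ indices are bad and each ball contains at least $3\beta n$ of the $y_i$.

In each ball, at least $2\beta n$ indices are then good. Their projected points are within $4\rho=s/25$ of one another, so they are kept. Hence every point of $\mathcal M\cap B(z,s)$ is within $3\rho$ of a kept point. Conversely, every kept point is within $4\rho$ of a projected point with a good index, and so within $5\rho$ of $\mathcal M$.

Write $s'=s/2$. The set of all kept points is within Hausdorff distance $s'/8$ of $\mathcal M$. A maximal $s'/2$-separated subset $Z'$ therefore satisfies $d_H(Z',\mathcal M)\le s'$.

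It remains to count the points of $Z'$ in a ball of radius $us'$. Their nearest points on $\mathcal M$ are $s'/4$-separated. The balls of radius $s'/9$ around these nearest points are disjoint, and they lie in a ball of radius $3us'$ centered on $\mathcal M$. By (A1) there are at most $\Lambda^2(27u)^q$ of them. So $Z'$ is an $s'$-net.

The batch sizes form geometric series, with sum at most
$$C\big(tr^{-q}+\sigma^2Dr^{-q-2}\big)\le CK(r)\big(D+D_0(r)\big).$$
This is at most $N/2$ if the constant in the theorem is large. If the loop ends with $s\le r$, the output has the required accuracy. This always happens when $r\ge C_1\sigma$, and (A2) has not been used.

*Final step.* Now $r<s<C_1\sigma$. Either no coarse step was made and $s=1$, or $s\ge C_1\sigma/2\ge\sigma$. In both cases Section 3 applies, and $s\asymp\sigma\wedge1$.

Each of the last two batches gives $|I_z|\ge cNs^q$. Since $t\le CD_0(r)$, the right side of (3.2) with $\epsilon=\kappa r$ is at most
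$$C\sigma^4s^{2q}r^{-2q-4}(D+t)\le Cs^qK(r)\big(D+D_0(r)\big).$$
So Lemma 7 applies.

Put $M=(\sigma/r)^4(s/r)^q\ge c$. Then $m_z\le CM$, and $m+t\le Cr^{-q}$ because $|Z|\le Cs^{-q}$. The term $K(r)D_0(r)$ in the sample size ensures that $n\ge Atr^{-q}M^2$, where the constant $A$ is as large as we wish. Since $\delta_n$ decreases in $n$,
$$\delta_n\le\frac C{\sqrt A\,M}+\frac{C(M+t+\log A)}{AtM^2}\le\frac C{\sqrt A\,M}.$$
We also have $\lambda=\kappa^{q+2}\sigma^4r^{-2}/M$. So for large $A$, Lemma 9 implies (3.7), and Theorem 10 gives $d_H(\mathcal M_{\rm out},\mathcal M)\le r$.

All the nets together contain at most $Cr^{-q}$ points. The total probability of failure is therefore at most $Cr^{-q}e^{-t}\le r$. ∎

**Proof of Theorem 3.** *The alternatives.* Put $\rho=100\Lambda r$. By (A1), there are $y_1,y_2\in\mathcal M$ with $3\Lambda\rho<\|y_1-y_2\|\le C\rho$. The cutoffs $\chi_j=\chi^{y_j,\rho}$ have disjoint supports on $\mathcal M$. After exchanging the two points if necessary, there is $b\in[-1,1]$ such that
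$$a=\frac\rho{4\Lambda}(\chi_1+b\chi_2)\qquad\text{satisfies}\qquad\int a\,d\mu=0.$$
We have $\|\nabla a\|\le1/2$ and $a(y_1)=25r$. On $\mathcal M$, the function $a$ is bounded by $C\rho$ and vanishes outside $U=B(y_1,C\rho)$.

Let $\mathcal U$ be a $1/2$-separated set of at least $e^{cD}$ unit vectors in $\mathbb R^D$. For $u\in\mathcal U$, let $\mu_u$ be the image of $\mu$ under
$$T_uy=y+a(y)u.$$
This map is invertible and multiplies distances by a factor between $1/2$ and $3/2$. So (A1) and (A2) hold for $\mu_u$ with the constant $2^{q+2}\Lambda$. The support lies in $B(0,1)$ for small $r$. The resolution is unchanged, because $T_uy-\Pi T_uy=y-\Pi y$.

*Divergence.* Let $p_u$ and $p$ be the densities of one observation under $\mu_u$ and $\mu$. We claim that
$$\mathrm{KL}(p_u\,\|\,p)\le C/K(r). \tag{4.1}$$
By convexity, the divergence is at most $\int a^2d\mu/(2\sigma^2)\le C\rho^{q+2}/\sigma^2$. This proves (4.1) when $\rho\ge\sigma$.

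Now let $\rho<\sigma$ and $s=\sigma\wedge1$. Write $\varphi_w$ for the density of $N(w,\sigma^2I_D)$. Let $v$ be the mean of $\Pi y$ given $y\in B(y_1,s)$. Jensen's inequality for the exponential gives
$$p\ge\mu(B(y_1,s))\,e^{-s^2/(2\sigma^2)}\varphi_v\ge cs^q\varphi_v .$$

Consider $\Psi(w)=\varphi_w/\varphi_v$ as an element of $L^2(\varphi_v)$. In terms of a standard Gaussian vector $\zeta$,
$$\Psi(w)=\exp\big(\langle w-v,\zeta\rangle/\sigma-\|w-v\|^2/(2\sigma^2)\big).$$
For $\|w-v\|\le C\sigma$, its second derivatives in unit directions therefore have norm at most $C/\sigma^2$, whatever $D$ is. Hence, for $y\in\mathcal M\cap U$,
$$\big\|\Psi(\Pi y+a(y)u)-\Psi(\Pi y)-a(y)\,\partial_u\Psi(\Pi y_1)\big\|\le C\rho^2/\sigma^2.$$
The left side is zero on $\mathcal M\setminus U$. On integrating against $\mu$, the term with $\partial_u\Psi$ disappears because $a$ has mean zero. Thus $(p_u-p)/\varphi_v$ has norm at most $C\rho^{q+2}/\sigma^2$ in $L^2(\varphi_v)$, and
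$$\mathrm{KL}(p_u\,\|\,p)\le\int\frac{(p_u-p)^2}p\le\frac{C\rho^{2q+4}}{\sigma^4s^q}.$$
This proves (4.1).

*Separation.* Suppose that one set is within Hausdorff distance $r$ of both $\mathcal M_u$ and $\mathcal M_{u'}$. Then $T_{u'}y_1$ is within $2r$ of $\mathcal M_u\cap B(y_1,27r)$, which is covered by $C$ balls of radius $r$. The points $T_{u'}y_1$, $u'\in\mathcal U$, are more than $12r$ apart. So each ball accounts for at most one $u'$, and any set is within $r$ of at most $C$ of the supports.

By Fano's inequality for lists, the probability of success, averaged over $u$, is at most
$$\frac{CN/K(r)+\log2}{\log(|\mathcal U|/C)}\le\frac12.\qquad∎$$

**Proof of Theorem 5.** In this proof, constants may depend on the image family, on the law of the pose and on $\sigma$. By (E1), the outlines have bounded length, and
$$\|g(\theta)-g(\theta')\|^2\le C\operatorname{dist}(\theta,\theta').$$
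If $\Pi$ averages over $D$ square pixels, then $\|y-\Pi y\|\le CD^{-1/4}$ on $\mathcal M$.

*Finitely many edge points determine the pose.* We claim that there is an integer $k$ such that every $\theta_0$ has points $p_1,\dots,p_k\in\Gamma_{\theta_0}$ with
$$\max_j|\Phi(p_j,\theta)|\ge c\operatorname{dist}(\theta,\theta_0)\qquad\text{for all }\theta\in\Theta. \tag{4.2}$$

Fix $\theta_1$. By (E2), some $d$ points of $\Gamma_{\theta_1}$ give independent vectors $\nabla_\theta\Phi$. The map $\theta\mapsto(\Phi(p_j,\theta))_{j\le d}$ is then bi-Lipschitz on an open neighborhood $V$ of $\theta_1$, uniformly under small changes of the $p_j$. By (E2) and compactness, finitely many further points of $\Gamma_{\theta_1}$ give $\max_j|\Phi(p_j,\theta)|\ge c$ outside $V$. For $\theta_0$ near $\theta_1$, all these points can be moved slightly onto $\Gamma_{\theta_0}$, since $\nabla_p\Phi\ne0$. A finite cover of $\Theta$ proves the claim.

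*The estimator.* Put $r=N^{-\gamma}$ and $h=r^3$. Let $D$ be the least square integer above $h^{-4d-8}$. For a polynomial $G$ on $\mathbb R^D$, let $\|G\|$ be the Euclidean norm of its coefficients, and let
$$\widehat EG=\frac1N\sum_i(e^{-\sigma^2\Delta/2}G)(x_i).$$
This is an unbiased estimate of $EG=\int G(\Pi y)\,d\mu$. With $\psi$ ranging over polynomials of degree at most $k$, define
$$\mathcal M_{\rm out}=\Big\{x\in\mathbb R^D:\ \|x\|\le1,\ \max_{\|\psi\|=1}\widehat E\big[(r^2-\|\cdot-x\|^2)\psi^2\big]>N^{-1/3}\Big\}. \tag{4.3}$$
The maximum is the top eigenvalue of a symmetric matrix.

The estimate of each monomial of degree at most $2k+2$ has variance at most $C/N$. Apply Markov's inequality to the sum of the squared errors. With probability at least $1-N^{-1/6}$, all the averages in (4.3) are within $CD^{C_k}N^{-5/12}$ of their means, where $C_k$ depends only on $k$. This is at most $N^{-1/3}$ if $\gamma$ is small in terms of $d$ and $k$, and $N$ is large.

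If $\operatorname{dist}(x,\Pi\mathcal M)\ge r$, these means are nonpositive. So $x\notin\mathcal M_{\rm out}$.

*The output contains $\Pi\mathcal M$.* Fix $\theta_0$ and points $p_j$ as in (4.2). Choose a smooth function $W$, supported in the unit disc, that is orthogonal to all polynomials of degree at most $d$ and has integral $1$ over a half-disc. Put
$$a_j(y)=h^{-2}\int W\big(O_j(p-p_j)/h\big)\,y(p)\,dp.$$
Here the rotation $O_j$ aligns that half-disc with the side $\Phi(\cdot,\theta_0)\le0$ at $p_j$.

We have $\|\nabla a_j\|\le C/h$, and $|a_j|\le C$ on $\mathcal M$. Also $a_j(g(\theta_0))=v(p_j,\theta_0)+O(h)$. If $|\Phi(p_j,\theta)|>Ch$, then $g(\theta)$ is smooth on the disc of integration, and so $|a_j(g(\theta))|\le Ch^{d+1}$. Replacing $y$ by $\Pi y$ changes $a_j(y)$ by at most $Ch^{d+1}$.

Let $\psi$ be the restriction of $\prod_ja_j$ to $\mathbb R^D$. Then $\|\psi\|\le Ch^{-k}$. The bounds above and (4.2) give
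$$|\psi(\Pi g(\theta))|\ge c\ \text{ if }\operatorname{dist}(\theta,\theta_0)\le ch^2,\qquad|\psi(\Pi g(\theta))|\le Ch^{d+1}\ \text{ if }\operatorname{dist}(\theta,\theta_0)>Ch.$$
When $\operatorname{dist}(\theta,\theta_0)\le Ch$ and $N$ is large, $\|g(\theta)-g(\theta_0)\|^2\le r^2/2$. Hence, for $x=\Pi g(\theta_0)$,
$$E\big[(r^2-\|\cdot-x\|^2)\psi^2\big]\ge cr^2h^{2d}-Ch^{2d+2}\ge ch^{2d+1+2k}\|\psi\|^2.$$
For small $\gamma$ this exceeds $2N^{-1/3}\|\psi\|^2$, so $x\in\mathcal M_{\rm out}$. Therefore $d_H(\mathcal M_{\rm out},\mathcal M)\le r+CD^{-1/4}\le2r$. ∎

## 5 Examples of crinkled image manifolds

In this section, constants may depend on the example.

### 5.1 A criterion

Let $\Theta$ be a $d$-dimensional cube, or a circle with $d=1$. Let $\theta\in\Theta$ have a density bounded above and below, and let $\mu$ be the law of $g(\theta)\in B(0,1)$. Fix $0<\alpha<1$ and put $\ell=\alpha+d/2$. On a cube, the Sobolev space $H^\ell(\Theta)$ consists of restrictions from $\mathbb R^d$.

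**Proposition 11.** *Suppose that:*

1. $\|\langle u,g\rangle\|_{H^\ell}\le C\|u\|$ *for every $u\in\mathcal H$;*
2. *every $v\in H^\ell(\Theta)$ equals $a\circ g$ for an affine $a$ with $\|\nabla a\|\le C\|v\|_{H^\ell}$.*

*Then $\|g(\theta)-g(\theta')\|\asymp|\theta-\theta'|^\alpha$, and $\mu$ is crinkled with $q=d/\alpha$.*

*Proof.* Let $\zeta$ be smooth, equal to $1$ on the unit ball of $\mathbb R^d$, and supported in the ball of radius $2$. Put $\zeta_h=\zeta((\cdot-\theta_0)/h)$. We claim that for $h\le1$ and $v\in H^\ell(\mathbb R^d)$,
$$\|\zeta_h\|_{H^\ell}\le Ch^{-\alpha},\qquad\|\zeta_h\,(v-v(\theta_0))\|_{H^\ell}\le C\|v\|_{H^\ell}. \tag{5.1}$$
The dilation $w\mapsto w(\cdot/h)$ has norm at most $h^{-\alpha}$ on $H^\ell$. This gives the first bound.

For the second, let $\|v\|_{H^\ell}=1$ and $w=h^{-\alpha}v(\theta_0+h\,\cdot)$. Then $\int|\omega|^{2\ell}|\widehat w|^2\le C$. The part of $w$ with frequencies $|\omega|>1$ is bounded in $H^\ell$, and hence in the uniform norm. The remaining part has bounded derivatives of every positive order, by the Cauchy–Schwarz inequality and the finiteness of $\int_{|\omega|\le1}|\omega|^{2-2\ell}d\omega$. Hence $\|\zeta\,(w-w(0))\|_{H^\ell}\le C$, and dilating back proves (5.1). For $h\le c$ the bounds transfer to $\Theta$, by extension on the cube and by a fixed cutoff on the circle.

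Hypothesis 1 and the Sobolev embedding give $\|g(\theta)-g(\theta_0)\|\le C|\theta-\theta_0|^\alpha$. Hypothesis 2, applied to $\zeta_h$ with $h=c|\theta-\theta_0|$, gives the reverse inequality. This implies (A1).

For (A2), let $y=g(\theta_0)$, $\rho\le c$ and $h=C\rho^{1/\alpha}$. By (5.1),
$$\|\zeta_h\cdot(a\circ g)\|_{H^\ell}\le C\big(\|\nabla a\|+|a(y)|/\rho\big).$$
Hypothesis 2 provides an affine function with these values on $\mathcal M$, which serves as $a^{y,\rho}$. For $\rho>c$, take $a^{y,\rho}=a$ and $\Lambda\ge2/c$. ∎

### 5.2 Rotations and translations

Both families below lie in $L^2$ of a square that contains all the images. We scale the intensities so that each image has norm at most $1/2$.

**Rotations.** Let $I(\varrho,\varphi)$ be a bounded image of bounded variation on a disc, written in polar coordinates. Assume that its variation along the circles is uniformly bounded. Assume also that for $\varrho$ in some interval, $I(\varrho,\cdot)$ is a fixed nonzero multiple of the indicator of an arc. The angle $A(\varrho)$ of this arc should be $C^1$ with $A'\ne0$. This describes one protruding part, and the rest of the image may be textured. Let $g(\theta)=I(\varrho,\varphi-\theta)$.

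**Translations.** Let $g(\theta)$ be a multiple of $\mathbf 1_{B+\theta}$, where $B$ is a disc centered at the origin and $\theta\in[0,1]^2$.

**Proposition 12.** *The rotations are crinkled with $q=2$, and the translations are crinkled with $q=4$.*

*Proof.* We apply Proposition 11 with $\alpha=1/2$.

For rotations, the Fourier coefficients $g_k$ of $\theta\mapsto g(\theta)$ are mutually orthogonal in the complexified space. Bounded variation along circles gives $\|g_k\|\le C/|k|$ for $k\ne0$. The protruding part gives
$$\|g_k\|^2\ge\frac c{k^2}\int\sin^2\big(kA(\varrho)/2\big)\,\varrho\,d\varrho.$$
The integral is positive for each $k\ne0$, and it has a positive limit by the Riemann–Lebesgue lemma. So $\|g_k\|\asymp1/|k|$. Both hypotheses follow, with $\ell=1$, by expanding in this orthogonal system.

For translations $\ell=3/2$, and $\langle u,g\rangle$ is a multiple of $u*\mathbf 1_B$. The asymptotics of the Bessel function $J_1$ give $|\widehat{\mathbf 1_B}(\omega)|\le C(1+|\omega|)^{-3/2}$, which proves hypothesis 1. They also give the reverse inequality on a union $E$ of annuli that fills a fixed fraction of every square of some fixed size.

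For such a set $E$, the Logvinenko–Sereda theorem [18] states that $\|\widehat w\|_{L^2}\le C\|\widehat w\|_{L^2(E)}$ for all $w\in L^2$ supported in a fixed bounded set.

Choose a compactly supported $\phi$ with $\widehat\phi\asymp(1+|\omega|)^{-3/2}$. One may take the Bessel potential kernel times a smooth compactly supported function with nonnegative Fourier transform. For $\nu\in H^{-3/2}$ supported in $\Theta$, apply the theorem to $w=\nu*\phi$. This gives
$$\|\nu\|_{H^{-3/2}}\le C\|\widehat\nu\,\widehat\phi\|_{L^2(E)}\le C\|\nu*\mathbf 1_B\|_{L^2}.$$
So the adjoint of $u\mapsto\langle u,g\rangle$ is bounded below. The map is therefore onto $H^{3/2}(\Theta)$ with a bounded right inverse, which is hypothesis 2. ∎

**Corollary 13.** *Fix $\sigma>0$, let $\Pi$ average over $D$ square pixels, and let $CD\le N\le cD^2$. The constants may depend on $\sigma$. Then Corollary 4 applies, with $r_*\asymp(D/N)^{1/8}$ for rotations and $r_*\asymp(D/N)^{1/12}$ for translations.*

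*Proof.* For fixed $\sigma$ we have $r_*\asymp(D/N)^{1/(2q+4)}$. Bounded images of bounded variation satisfy $\|y-\Pi y\|^2\le CD^{-1/2}$. Hence $r_\Pi^{2q+4}\le C/D\le r_*^{2q+4}$. The range of $N$ forces $D$ to be large, so
$$D_0(r_*)\le CD^{(q+4)/(2q+4)}\log D\le D.\qquad∎$$

## 6 Discussion

Earlier methods assume that the manifold is locally flat, and at a fixed noise level flatness is what hides its fine structure. A crinkled manifold uses new directions at every place and scale. Low-order moments can see these directions, and Theorem 8 turns that information into a Hausdorff bound. The second term of $K(r)D$ is the sample size at which local principal components can just detect a feature of size $r$. In high dimension, detecting the features is therefore enough to fit the manifold.

A fixed $\sigma$ means a signal-to-noise ratio of order $1/D$ per pixel. A fixed noise level per pixel corresponds to $\sigma\asymp D^{-1/2}$. Theorems 2 and 3 cover both regimes.

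Several questions remain open.

- When $D<D_0(r)$, the upper and lower bounds differ by a factor of order $D_0(r)/D$.
- The alternatives in Theorem 3 are crinkled, but they need not be natural images. A method that knows the image model may do better.
- Below the noise level, the output is an implicit set, and it need not be a manifold. Membership is decided by a semidefinite program, but we give no polynomial-time method for listing its points.
- The exponent in Theorem 5 is not optimized. The constants in Section 2.2 are large, and they depend on $q$ and $\Lambda$, which we assume known.

## Appendix A. Proofs

We use Bernstein's inequality in Hilbert space [21]. Suppose that $W_1,\dots,W_n$ are independent copies of $W$, and that $\mathbb E\|W\|^k\le k!\,v^2b^{k-2}$ for all $k\ge2$. Then their mean is within $C(v\sqrt{t/n}+bt/n)$ of $\mathbb EW$ with probability at least $1-2e^{-t}$.

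We also use the following bound for an $n\times D$ standard Gaussian matrix $X$ [23, Theorem 4.6.1]. With probability at least $1-2e^{-t}$,
$$\|X^TX/n-I\|\le C\big(\sqrt{(D+t)/n}+(D+t)/n\big). \tag{A.1}$$

### A.1 Proof of Lemma 6

We first show that, on $\mathcal M$,
$$w_z(y)\ge\tfrac12\ \text{ if }\|y-z\|\le2s,\qquad w_z(y)\le Ce^{-c\|y-z\|^2/s^2}. \tag{A.2}$$
This is trivial when $(s,Z)=(1,\{0\})$, so let $\sigma\le s$. Write $x^-=\Pi y+\zeta$. Since $z,z'\in\mathbb R^D$,
$$\|x^--z\|^2-\|x^--z'\|^2=\|y-z\|^2-\|y-z'\|^2+2\langle\zeta,z'-z\rangle. \tag{A.3}$$

Let $\|y-z\|\le2s$ and $\|z'-z\|=us>0$. The Gaussian variable (A.3) has mean at most $(4u-u^2)s^2\le(8-u^2/2)s^2$ and variance at most $8u^2s^4$. It exceeds $Ls^2$ with probability at most
$$\exp\Big(-\frac{(L-8+u^2/2)^2}{16u^2}\Big)\le\exp\Big(-\frac{L-8}{16}-\frac{u^2}{64}\Big).$$
By the counting property of the net, the sum over $z'$ is at most $1/2$ for large $L$. This is the first bound in (A.2).

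Now let $\|y-z\|=us$, and take $z'\in Z$ within $s$ of $y$. Then (A.3) has mean at least $(u^2-1)s^2$ and variance at most $8(u+1)^2s^4$. Selection requires it to be at most $Ls^2$, which gives the second bound.

Since $z$ is within $s$ of $\mathcal M$, (A1) gives $\mu(B(z,2s))\ge cs^q$ and $\mu(B(z,us))\le C(us)^q$ for $u\ge1$. Summing (A.2) over shells around $z$ gives the bounds on $p_z$ and on the exponential moment. Finally, $\nu_z\ge cs^{-q}\mu$ on $B(z,2s)$, which gives (3.1). ∎

### A.2 Proof of Lemma 7

*Covariance.* Put $n=|I_z|$ and $v_i=\Pi y_i-z$, so that $x_i^+-z=v_i+\zeta_i$. Let $\Sigma=\mathbb E\,v_iv_i^T$ and $\Sigma_n=n^{-1}\sum v_iv_i^T$. Then
$$\widehat\Sigma_z-\Sigma=(\Sigma_n-\Sigma)+\frac1n\sum(\zeta_iv_i^T+v_i\zeta_i^T)+\Big(\frac1n\sum\zeta_i\zeta_i^T-2\sigma^2I\Big).$$

By Lemma 6 and Bernstein's inequality in the Hilbert–Schmidt norm, the first term has norm at most $Cs^2\sqrt{t/n}$. In particular $\|\Sigma_n\|\le Cs^2$. Given the $v_i$, the matrix $n^{-1}\sum\zeta_iv_i^T$ has the law of $\sigma\sqrt{2/n}\,X\Sigma_n^{1/2}$, where $X$ is a $D\times D$ standard Gaussian matrix. So the second term has norm at most $C\sigma s\sqrt{(D+t)/n}$. The third term is bounded by $2\sigma^2$ times the right side of (A.1).

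Since $\lambda=s^2(\epsilon/s)^{q+2}$, condition (3.2) gives
$$\|\widehat\Sigma_z-\Sigma\|\le\lambda/2 \tag{A.4}$$
with probability at least $1-Ce^{-t}$.

*An approximating subspace.* For $j\ge1$, let $A_j$ be the set of $y\in\mathcal M$ with $(j-1)s\le\|y-z\|<js$, and let $\rho_j=\epsilon j^{1+2/q}$. Whenever $\rho_j\le js$, cover $A_j$ by $C(s/\epsilon)^qj^{-2}$ balls of radius $\rho_j$. Let $V$ be spanned by the vectors from $z$ to all the centers. Then $\operatorname{dist}(y-z,V)\le\rho_j$ on every $A_j$. By Lemma 6,
$$\dim V\le C(s/\epsilon)^q,\qquad E_z\operatorname{dist}(y-z,V)^2\le C\epsilon^2. \tag{A.5}$$

*Part 1.* The compression of $\Sigma$ to the orthogonal complement of $\Pi V$ has trace at most $C\epsilon^2$. So $\Sigma$ has at most $\dim V+C\epsilon^2/\lambda\le C(s/\epsilon)^q$ eigenvalues above $\lambda/2$. By (A.4), this bounds $\dim S_z$.

*Part 2.* Write $y-P_zy=(y-\Pi y)+(\Pi y-P_zy)$. In any unit direction, the first term has second moment at most $r_\Pi^{q+2}/p_z\le C\lambda$ under $\nu_z$. The second has second moment at most $3\lambda/2$, by (A.4) and the definition of $S_z$.

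*Part 3.* We have $y-P_zy=R(y-z)$ for a linear orthogonal projection $R$. By Part 2, the component of this vector in the subspace $RV$ has mean square at most $C\lambda\dim V\le C\epsilon^2$. The remaining component has norm at most $\operatorname{dist}(y-z,V)$. Now use (A.5).

*Part 4.* Let $y-P_zy=\rho u$, where $u$ is a unit vector and $\rho\le s$. For $y'\in B(y,\rho/2)$ we have $\langle u,y'-P_zy'\rangle\ge\rho/2$. Part 2 and (3.1) give $c\rho^2(\rho/s)^q\le C\lambda$. Hence $\rho\le C\epsilon$. ∎

### A.3 Proof of Lemma 9

Let $a,a'$ be affine on $S$ and let $\psi,\psi'$ be affine on $S_z$, all of norm $|\cdot|_z$ at most $1$. By Lemma 6 and $s\le C_1\sigma$, their values at $x^+$ have sub-Gaussian norm at most $C\sigma$.

Put $b=m_z+t+2\log n$. Let $\mathcal E$ be the event $\|P_zx^+-z\|^2\le C\sigma^2b$, which has probability at least $1-Ce^{-b}$. It holds for all $n$ samples with probability at least $1-Ce^{-t}$. Let
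$$W=\sigma^{-4}(aa'\psi\psi')(x^+)\,\mathbf 1_{\mathcal E}.$$
By the Cauchy–Schwarz inequality, the indicator changes the mean by at most $C/n$. On $\mathcal E$ we have $|\psi\psi'|\le C\sigma^2b$. Hence
$$\mathbb E|W|^k\le(Cb)^{k-2}\,\sigma^{-2k-4}\,\mathbb E\big[|aa'|^k(\psi\psi')^2\big]\le C\,k!\,(Cb)^{k-2}.$$

Apply Bernstein's inequality with $C(m+t)$ in place of $t$. Take a union bound over $1/8$-nets of the four unit balls, which involves at most $e^{C(m+1)}$ quadruples. By multilinearity, the supremum over the balls is at most twice the maximum over the nets. So the sample mean of $aa'\psi\psi'$ is within $C\sigma^4\delta_n$ of its expectation, uniformly in the four functions.

The polynomial $e^{-\sigma^2\Delta}(aa'\psi\psi')$ is a combination, with bounded coefficients, of at most ten products of this kind. In these products some factors are replaced by the constant $\sigma$, which has norm $1$. Therefore, by homogeneity,
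$$\big|(\widehat E_z-E_z)[aa'\psi^2]\big|\le C\sigma^4\delta_n\,|a|_z|a'|_z|\psi|_z^2 .$$

It remains to write each $R$ as $\sum_ja_ja_j'$ with $\sum_j|a_j|_z|a_j'|_z\le Cr^{-2}$. Recall that $r<s<C_1\sigma$.

- For $R=1$, the sum is $\sigma^{-2}\le Cr^{-2}$.
- For $R=F$, expand at $z$ and diagonalize the Hessian. By (2.3), $\|\nabla F(z)\|\le2s/r^2$. The sum is at most $|F(z)|\sigma^{-2}+\|\nabla F(z)\|\sigma^{-1}+\|\nabla^2F\|_*\le Cr^{-2}$.
- For $R=G$, nonnegativity lets us write $G=\sum_ja_j^2$. Then $\sum_j|a_j|_z^2=\frac12\Delta G+G(z)/\sigma^2\le Cr^{-2}$. ∎
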